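\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\inp}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\dist}{dist}

\title{Exact Modes of Homogeneous Gradient Flows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An eigenfunction of a $p$-homogeneous functional keeps its shape under the
gradient flow and decays with an explicit profile. Cohen, Azencot, Lifshits and
Gilboa proposed to approximate a general trajectory by a sum of orthogonal
modes, each with such a profile. We ask when a sum of this kind is exact.
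Consider a coercive, convex, absolutely $p$-homogeneous functional on a
separable Hilbert space, where $1<p<2$ and $1/(2-p)$ is not an integer. We first
show that orthogonality need not be imposed: if a trajectory is a discrete sum
of decay profiles, then its modes are orthogonal and Parseval's identity holds.
We then classify the functionals for which every trajectory is such a sum. They
are exactly the functionals obtained, by an explicit integral of Moreau
envelopes, from one-homogeneous functionals that decompose every signal
discretely into eigenfunctions. For these functionals each mode is a difference
of two eigenfunctions, and the spectrum and the Lipschitz filters are stable.
The condition on $p$ cannot be dropped. At $p=3/2$ every polyhedral norm on
$\RR^n$ generates a flow whose trajectories have finitely many modes, and these
need not be orthogonal. Finally, for the $p$-Laplacian and every $1<p<2$, exact
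expansions exist only for sums of eigenfunctions with disjointly supported
gradients.
\end{abstract}

\section{Introduction}

The spectral theorem describes a linear diffusion completely. The signal splits
into orthogonal components, and each decays at its own rate without interacting
with the others. Nonlinear spectral theory looks for the same picture in the
gradient flows of signal and image processing,
\[
  \dot\psi\in-\partial R(\psi),\qquad \psi(0)=f,
\]
where $R$ is convex and absolutely $p$-homogeneous. The standard examples are
total variation and the $p$-Dirichlet energy.

For $p=1$ there is an exact theory. Gilboa \cite{G14} introduced the total
variation transform, and Burger et al.\ \cite{BGMEC} found a class of polyhedral
functionals whose flows decompose every signal into eigenfunctions. Bungert,
Burger, Chambolle and Novaga \cite{BBCN} extended this to Hilbert spaces. They
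proved that if the velocities of the flow are eigenfunctions, then the spectral
components are orthogonal. Related conditions for the inverse scale space flow
appear in \cite{SBS}.

Much less is known for $1<p<2$. Cohen and Gilboa \cite{CG} computed the decay
profile of a single eigenfunction and built a transform on it. Bungert and
Burger \cite{BB} showed, under compactness assumptions, that rescaled
trajectories approach eigenfunctions along subsequences. Cohen, Azencot,
Lifshits and Gilboa \cite{CALG} observed that the exponentials of Dynamic Mode
Decomposition \cite{Sch} do not fit these flows. They proposed the Orthogonal
Nonlinear Spectral decomposition (\emph{OrthoNS}), which models a general
trajectory by
\begin{equation}\label{eq:orthons}
  \psi(t)\approx\sum_i\alpha_i\phi_i
  \left[(1+(2-p)\lambda_i t)^+\right]^{\frac1{2-p}},\qquad \lambda_i<0 .
\end{equation}
In \cite{CALG} the orthogonality of the modes $\phi_i$ is enforced by the
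algorithm, and their relation to eigenfunctions rests on a heuristic
approximation. We know of no earlier result that tells when \eqref{eq:orthons}
is the true flow.

We answer this question for all but countably many exponents. The main result is
a converse to a nonlinear spectral theorem. We assume only that every trajectory
has the form \eqref{eq:orthons}, with arbitrary vectors $\phi_i$ that may depend
on $f$ in any way. From this we recover orthogonality, the eigenfunctions, and a
one-homogeneous functional that generates the whole structure.

\paragraph{Main contributions and structure of paper}
Let $1<p<2$ and $\beta=1/(2-p)$. In items 1--3, $R$ is a coercive, lower
semicontinuous, densely defined functional on a separable Hilbert space $\HH$,
convex and absolutely $p$-homogeneous. We assume there that $\beta$ is not an
integer, or else that $\dim\HH<\beta$. A sum of modes is either finite or has
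extinction times that tend to zero.
\begin{enumerate}
\item If a single trajectory is an exact sum of decay profiles, then its modes
are orthogonal (Theorem \ref{thm:orth}).

\item Every trajectory is such a sum if and only if
\[
  R(f)=(p-1)(2-p)\int_0^\infty s^{p-3}
  \min_u\Big\{\tfrac12\norm{f-u}^2+sJ(u)\Big\}\,ds,
\]
where $J$ is a one-homogeneous functional whose flow decomposes every signal
discretely into eigenfunctions (Theorem \ref{thm:main}). The functional $J$ is
unique, and $R$ and $J$ have the same modes. The ``if'' part holds for every
$1<p<2$ (Theorem \ref{thm:construct}).

\item In that case each mode is a difference of two eigenfunctions. The spectrum
is a nonexpansive function of the signal, and so is every filter with a
$1$-Lipschitz response (Corollary \ref{cor:stable}).

\item For the $p$-Laplacian and every $1<p<2$, a trajectory is an exact sum only
if its modes are eigenfunctions with disjointly supported gradients (Theorem
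\ref{thm:plap}). On a finite connected graph with at least three vertices,
almost no signal has this property.

\item The exponent $p=3/2$ is a true exception. Every polyhedral norm on $\RR^n$
generates a $3/2$-homogeneous flow all of whose trajectories have finitely many
modes. Already in the plane these modes need not be orthogonal (Theorem
\ref{thm:32}).
\end{enumerate}

Sec.\ \ref{sec:prelim} fixes notation and recalls the one-homogeneous theory.
Sec.\ \ref{sec:main} contains the classification. Its proof differentiates the
expansion with respect to $f$, concludes that spectral filters are gradient
fields, and identifies one filter as the projection onto a convex set. Sec.\
\ref{sec:results} treats specific functionals, and Sec.\ \ref{sec:conclusion}
lists what remains open.

\section{Preliminaries}\label{sec:prelim}

Throughout, $\HH$ is a separable real Hilbert space. For $1\le p<2$, a
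\emph{$p$-energy} is a convex, lower semicontinuous functional
$R:\HH\to[0,\infty]$ with dense domain such that, for some $c_0>0$,
\[
  R(cu)=|c|^pR(u)\quad(c\ne0),\qquad R(u)\ge c_0\norm u^p .
\]
A functional with a null space, such as a Neumann energy, is restricted to the
orthogonal complement of that space.

We use the following facts from \cite[Ch.~3]{Br}. For every $f\in\HH$ the
problem
\begin{equation}\label{eq:flow}\tag{\bf GF}
  \dot\psi\in-\partial R(\psi),\qquad\psi(0)=f,
\end{equation}
has a unique solution $\psi(t)=S_tf$ that is continuous on $[0,\infty)$ and
locally Lipschitz on $(0,\infty)$. The maps $S_t$ form a nonexpansive semigroup.
At each $t>0$ the right derivative of $\psi$ is minus the subgradient of least
norm. Also $R(\psi(t))\uparrow R(f)$ as $t\downarrow0$. Euler's identity and the
chain rule give, for almost every $t$,
\begin{equation}\label{eq:euler}
  pR(\psi)=-\inp{\dot\psi}{\psi},\qquad
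  \frac{d}{dt}R(\psi)=-\norm{\dot\psi}^2 .
\end{equation}
By the first identity and coercivity, $\psi$ vanishes after a time of at most
$C\norm f^{2-p}$. By homogeneity, $S_t$ is odd and $S_t(cf)=cS_{c^{p-2}t}f$ for
$c>0$.

\subsection{Mode expansions}

Put
\[
  \beta=\frac1{2-p},\qquad a(r)=\left(\frac{r^+}{\beta}\right)^{\beta},
\]
so that $a'=a^{p-1}$ on $(0,\infty)$. Since $p\neq2$, each eigenfunction has a
positive multiple $v$ with
\begin{equation}\label{eq:ef}\tag{\bf EF}
  v\in\partial R(v).
\end{equation}
We call such a $v\ne0$ a \emph{normalized eigenfunction}. Condition
\eqref{eq:ef} holds exactly when $a(T-t)v$ solves \eqref{eq:flow}. This is the
decay profile of \cite{CG}.

\begin{definition}[Mode expansion]\label{def:modes}
A signal $f$ has a \emph{mode expansion} if
\begin{equation}\label{eq:me}\tag{\bf ME}
  S_tf=\sum_i a(T_i-t)\,\phi_i\qquad\text{for all }t>0,
\end{equation}
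where the \emph{modes} $\phi_i\in\HH$ are nonzero, and the sequence
$T_1>T_2>\dots>0$ is finite or tends to zero. The numbers $\alpha_i=a(T_i)$ are
the \emph{amplitudes}.
\end{definition}

Up to the normalization of the modes, this is \eqref{eq:orthons} with equality
and $\lambda_i=-\beta/T_i$. If there are $m$ modes we set $T_{m+1}=0$. The
interval $(T_{k+1},T_k)$, on which exactly $k$ modes are present, is the $k$th
\emph{window}. The expansion is unique, as one sees window by window. We write
\[
  r_i=T_i-t,\qquad v_k=\phi_1+\dots+\phi_k .
\]
Multiplying $f$ by $c>0$ keeps the modes and multiplies the amplitudes by $c$.
If the modes are orthogonal, then letting $t\downarrow0$ in \eqref{eq:me} and
\eqref{eq:euler} gives
\begin{equation}\label{eq:parseval}
  f=\sum_i\alpha_i\phi_i,\qquad
  \norm f^2=\sum_i\alpha_i^2\norm{\phi_i}^2,\qquad
  pR(f)=\sum_i\alpha_i^p\norm{\phi_i}^2 .
\end{equation}

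\subsection{One-homogeneous spectral decompositions}

A $1$-energy $J$ is the support function of the closed convex set
$K=\partial J(0)$, and $\partial J(u)=\{\zeta\in K:\inp\zeta u=J(u)\}$. A
normalized eigenfunction is thus a nonzero $v\in K$ with $J(v)=\norm v^2$. A
mode expansion for $J$ reads $\sum_i(\alpha_i-t)^+\phi_i$, and its velocity on
the $k$th window is $-v_k$.

\begin{definition}[Spectral functional]\label{def:spectral}
A $1$-energy $J$ is \emph{spectral} if every $f\in\HH$ has a mode expansion for
$J$ in which all the $v_k$ are normalized eigenfunctions of $J$.
\end{definition}

By \cite[Theorem 4.7]{BBCN}, if all the subgradients $\zeta(t)=-\dot\psi(t)$
along a trajectory of $J$ are eigenfunctions, then
\begin{equation}\label{eq:bbcn}
  \inp{\zeta(t)}{\zeta(s)-\zeta(r)}=0\qquad\text{for }0<r\le s\le t .
\end{equation}
Hence the modes of a spectral functional are orthogonal. In finite dimensions
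\eqref{eq:bbcn} also forces $\zeta$ to be a step function. There, $J$ is
spectral exactly when the point of least norm in $\partial J(u)$ is an
eigenfunction for every $u\neq0$. This is the class studied in
\cite{BGMEC,BBCN}.

We also need the Moreau envelope \cite{Mo},
\[
  M_s(f)=\min_u\Big\{\tfrac12\norm{f-u}^2+sJ(u)\Big\}.
\]
It is convex, and its gradient is the metric projection $\Pi_{sK}f$.

\section{Exact modes for homogeneous flows}\label{sec:main}

From now on $1<p<2$, so $\beta>1$. The converse results use the condition
\begin{equation}\label{eq:ni}\tag{\bf NI}
  \beta\text{ is not an integer,\quad or}\quad\dim\HH<\beta .
\end{equation}
In $\RR^n$ it excludes only $p=2-1/k$ for $k=2,\dots,n$.

\subsection{Orthogonality is automatic}

\begin{lemma}[Independence of profiles]\label{lem:indep}
Let $T_1>\dots>T_k$ and $\gamma\in\RR\setminus\{0,1,\dots,k-2\}$. The functions
$(T_i-t)^\gamma$ are linearly independent on every open interval in
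$(-\infty,T_k)$.
\end{lemma}
\begin{proof}
Up to sign, their Wronskian is the product of $\prod_ir_i^\gamma$, the factors
$\gamma(\gamma-1)\cdots(\gamma-l+1)$ for $1\le l\le k-1$, and the Vandermonde
determinant of the numbers $1/r_i$.
\end{proof}

\begin{theorem}[Automatic orthogonality]\label{thm:orth}
Let $R$ be a $p$-energy with $1<p<2$, and assume \eqref{eq:ni}. If $f$ has a
mode expansion, then its modes are orthogonal and \eqref{eq:parseval} holds.
\end{theorem}
\begin{proof}
On each window $\psi$ is smooth. Since $p-1=(\beta-1)/\beta$, Eq.\
\eqref{eq:euler} gives
\[
  \beta\inp{\ddot\psi}{\psi}=(\beta-1)\norm{\dot\psi}^2 .
\]
Substitute \eqref{eq:me}. The diagonal terms cancel, and on the $k$th window we
are left with
\[
  \sum_{i<j\le k}\inp{\phi_i}{\phi_j}\,(T_i-T_j)^2\,(r_ir_j)^{\beta-2}=0 .
\]
Suppose that $\phi_1,\dots,\phi_{k-1}$ are orthogonal. Dividing by
$r_k^{\beta-2}$ gives
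\[
  \sum_{i<k}\inp{\phi_i}{\phi_k}\,(T_i-T_k)^2\,r_i^{\beta-2}=0 .
\]
Either $\beta$ is not an integer, or $k-1\le\dim\HH<\beta$. In both cases Lemma
\ref{lem:indep} applies to these $k-1$ functions, so $\phi_k$ is orthogonal to
the earlier modes.
\end{proof}

\subsection{From one-homogeneous to $p$-homogeneous flows}

For a $1$-energy $J$ define
\begin{equation}\label{eq:RJ}
  R_J(f)=(p-1)(2-p)\int_0^\infty s^{p-3}M_s(f)\,ds .
\end{equation}
This is the $p$th power of a real interpolation norm between $\norm\cdot$ and
$J$. It is convex and even, lower semicontinuous by Fatou's lemma, and
$p$-homogeneous because $M_{cs}(cf)=c^2M_s(f)$. It is finite wherever $J$ is,
since $M_s(f)\le\min\{sJ(f),\frac12\norm f^2\}$. It is coercive because $R_J$
increases with $J$. So $R_J$ is a $p$-energy.

\begin{theorem}[Exactly solvable flows]\label{thm:construct}
Let $J$ be spectral and let $1<p<2$ be arbitrary. Every $f$ has a mode expansion
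for $R_J$, with the same modes and amplitudes as its expansion for $J$.
\end{theorem}
\begin{proof}
Let $\phi_i,\alpha_i$ be the modes and amplitudes of $f$ for $J$. Take
$c_1\ge\dots\ge c_k>0$ and $g=\sum_{i\le k}c_i\phi_i$. We claim that
\begin{equation}\label{eq:proj}
  \Pi_{sK}\,g=\sum_{i\le k}\min\{c_i,s\}\,\phi_i .
\end{equation}
Call the right side $sw$. By summation by parts, $w$ is a convex combination of
$0,v_1,\dots,v_k$, so $w\in K$. The difference $g-sw=\sum_i(c_i-s)^+\phi_i$ is a
nonnegative combination of those $v_l$ for which $c_l>s$. Each of them satisfies
$\inp w{v_l}=\norm{v_l}^2=J(v_l)$, so it is an outer normal of $K$ at $w$. This
proves \eqref{eq:proj}.

For $c>0$ we have
\[
  (p-1)(2-p)\int_0^\infty s^{p-3}\min\{c,s\}\,ds=c^{p-1}.
\]
Integrating the subgradient inequalities of the $M_s$ therefore gives
$\sum_ic_i^{p-1}\phi_i\in\partial R_J(g)$. Define $T_i$ by $a(T_i)=\alpha_i$.
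Since $a'=a^{p-1}$, the curve $\sum_ia(T_i-t)\phi_i$ solves the flow of $R_J$
for $t>0$. By orthogonality it tends to $f$ as $t\downarrow0$.
\end{proof}

\subsection{Varying the initial condition}\label{sec:vary}

In this subsection $R$ is a $p$-energy, \eqref{eq:ni} holds, and every
$f\in\HH$ has a mode expansion. All expansions are then orthogonal by Theorem
\ref{thm:orth}. We assume nothing about how they depend on $f$. In particular,
modes may split or merge.

The key fact is that, to first order, each mode can move only in directions
orthogonal to all the modes.

\begin{lemma}[First variation]\label{lem:var}
Let $f,w\in\HH$ and $f_\theta=f+\theta w$. For almost every $\theta\in[0,1]$ and
every rational $t>0$,
\begin{equation}\label{eq:var}
  \frac{d}{d\theta}\,\frac12\norm{S_tf_\theta}^2
  =\sum_i\big[(1-t/T_i)^+\big]^{2\beta-1}\alpha_i\inp{\phi_i}{w},
\end{equation}
where $T_i,\alpha_i,\phi_i$ are those of $f_\theta$.
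\end{lemma}
\begin{proof}
\emph{Step 1: the choice of $\theta$.}
The map $\theta\mapsto S_tf_\theta$ is $\norm w$-Lipschitz. So for almost every
$\theta$ it has, for all rational $t>0$, a derivative $\eta_\theta(t)$ of norm
at most $\norm w$. Moreover,
\[
  \int_0^1\norm{\eta_\theta(t)-w}^2d\theta
  \le2\norm w^2-2\inp{S_tf_1-S_tf_0}{w}\longrightarrow0
  \qquad(t\downarrow0).
\]
Hence, along a fixed sequence of rational times tending to zero,
\begin{equation}\label{eq:initial}
  \eta_\theta(t)\to w\qquad\text{for almost every }\theta .
\end{equation}

A \emph{pattern} is a list of rationals $t_1'>t_1>\dots>t_k'>t_k>0$. We say that
$\theta$ \emph{fits} it if $f_\theta$ has at least $k$ modes and $t_i,t_i'$ lie
in its $i$th window for all $i\le k$. There are countably many patterns, and a
subset of $\RR$ has countably many isolated points. So we may fix $\theta$ such
that the derivatives exist, \eqref{eq:initial} holds, and every pattern that
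$\theta$ fits is also fitted by a sequence $\theta_n\to\theta$ with
$\theta_n\ne\theta$. Write $\psi(t)=S_tf_\theta$.

\emph{Step 2: differentiating the modes.}
Fix such a pattern and sequence. The first $k$ modes can be recovered from the
$2k$ samples. Indeed, subtracting the first $i-1$ terms from $\psi(t_i)$ and
$\psi(t_i')$ leaves $x=a(T_i-t_i)\phi_i$ and $x'=a(T_i-t_i')\phi_i$. With
$\varrho=(\norm{x'}/\norm x)^{1/\beta}\in(0,1)$ we get
\[
  T_i=\frac{t_i'-\varrho\,t_i}{1-\varrho},\qquad \phi_i=\frac{x}{a(T_i-t_i)} .
\]
These formulas are smooth functions of the samples. Therefore, along $\theta_n$,
the difference quotients of $T_i$ and $\phi_i$ converge for $i\le k$, say to
$\tau_i$ and $d_i$. For $t>t_k$ the difference quotients of $S_tf_{\theta_n}$
converge to
\begin{equation}\label{eq:eta}
  \eta(t)=\sum_{i\le k}\big(a(r_i)\,d_i+\tau_i\,a'(r_i)\,\phi_i\big),
\end{equation}
which equals $\eta_\theta(t)$ at rational $t$. If moreover
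$t\notin\{T_1,\dots,T_k\}$, the difference quotients of the velocities converge
to $\dot\eta(t)$.

\emph{Step 3: the variations are orthogonal to the modes.}
Fix such a $t$. Let $x_n=S_tf_{\theta_n}$ and $x=\psi(t)$, and let $-\zeta_n$
and $-\zeta$ be the corresponding velocities. By convexity,
\[
  0\le R(x_n)-R(x)-\inp{\zeta}{x_n-x}\le\inp{\zeta_n-\zeta}{x_n-x}
  =O(|\theta_n-\theta|^2).
\]
Taking difference quotients in $pR(x_n)=\inp{\zeta_n}{x_n}$ now gives
$p\inp{\dot\psi}{\eta}=\inp{\dot\eta}{\psi}+\inp{\dot\psi}{\eta}$, that is,
\begin{equation}\label{eq:lin}
  \beta\inp{\dot\eta}{\psi}=(\beta-1)\inp{\eta}{\dot\psi}.
\end{equation}
Put $B_{ij}=\inp{d_i}{\phi_j}$. The modes of every $f_{\theta_n}$ are
orthogonal, so $B_{ij}=-B_{ji}$ for $i\ne j$. Substitute \eqref{eq:me} and
\eqref{eq:eta} in \eqref{eq:lin}. The terms with $\tau_i$ cancel. For $l\le k$
and $t>t_k$ in the $l$th window, we obtain
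\[
  \sum_{i,j\le l}B_{ij}\,(r_ir_j)^{\beta-1}\big(\beta r_j-(\beta-1)r_i\big)=0 .
\]
Suppose that $B_{ij}=0$ for all $i,j<l$. By antisymmetry the identity reduces to
\begin{equation}\label{eq:key}
  B_{ll}\,r_l^{\beta}=(2\beta-1)\sum_{i<l}B_{il}\,(T_i-T_l)\,r_i^{\beta-1}.
\end{equation}
If $\beta$ is not an integer, the right side is analytic at $t=T_l$ while
$r_l^\beta$ is not. If $\beta$ is an integer, the right side is a polynomial of
degree less than $\beta$. Either way $B_{ll}=0$. Lemma \ref{lem:indep} and
\eqref{eq:ni} then give $B_{il}=0$ for $i<l$. By induction, $B_{ij}=0$ for all
$i,j\le k$.

\emph{Step 4: conclusion.}
By \eqref{eq:eta}, for $j\le k$ the product $\inp{\eta_\theta(t)}{\phi_j}$ is a
constant multiple of $a'(T_j-t)$ at rational $t>t_k$. The pattern can be chosen
with $k\ge j$ and $t_k$ arbitrarily small, so this holds at all rational $t>0$.
Eq.\ \eqref{eq:initial} identifies the constant:
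\[
  \inp{\eta_\theta(t)}{\phi_j}=\frac{a'(T_j-t)}{a'(T_j)}\inp w{\phi_j}.
\]
Multiply by $a(T_j-t)$ and sum over $j$. The left side becomes
$\inp{\eta_\theta(t)}{\psi(t)}$, and we get \eqref{eq:var}.
\end{proof}

\begin{lemma}[Filters are gradients]\label{lem:grad}
Let $\Phi\in C^1[0,\infty)$ with $\Phi(0)=0$, and suppose that $\Phi'(s)/s$
extends continuously to $s=0$. Then
$F_\Phi(f)=\sum_i\Phi(\alpha_i)\norm{\phi_i}^2$ is continuously differentiable
on $\HH$, and
\[
  \nabla F_\Phi(f)=\sum_i\Phi'(\alpha_i)\,\phi_i .
\]
\end{lemma}
\begin{proof}
The relation $\Phi'(a(T))=a(T)H(T)$ matches these functions $\Phi$ with the
functions $H\in C[0,\infty)$. Put $G_H(f)=\sum_iH(T_i)\alpha_i\phi_i$. On a
bounded set of signals all $T_i$ lie in a fixed interval $[0,T^*]$. There, by
\eqref{eq:parseval},
\begin{equation}\label{eq:bounds}
  \norm{G_H(f)}\le\norm f\max_{[0,T^*]}|H|,\qquad
  |F_\Phi(f)|\le\tfrac12\norm f^2\max_{[0,T^*]}|H| .
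\end{equation}

For $\gamma,t>0$ let $H_{\gamma,t}(T)=[(1-t/T)^+]^\gamma$. For fixed $\gamma$,
the constant $1$ and the $H_{\gamma,t}$ with rational $t$ span a dense subspace
of $C[0,T^*]$. Indeed, a measure that annihilates them annihilates every
$H_{\gamma,t}$ by continuity. For $k\geq1$ the integral
$\int_0^\infty t^{k-1}H_{\gamma,t}(T)\,dt$ is a positive multiple of $T^k$. So
all moments of the measure vanish, and it is zero.

The maps $G_1=\mathrm{id}$ and $G_{H_{\beta,t}}=S_t$ are continuous. By density
and \eqref{eq:bounds}, every $G_H$ is continuous. It remains to show that
\[
  F_\Phi(f+w)-F_\Phi(f)=\int_0^1\inp{G_H(f+\theta w)}{w}\,d\theta .
\]
This is clear for $H=1$. For $H=H_{2\beta-1,t}$ we have
$\Phi(a(T))=\frac12a(T-t)^2$, so $F_\Phi(f)=\frac12\norm{S_tf}^2$. For rational
$t$ the identity is then the integral of \eqref{eq:var}. Density and
\eqref{eq:bounds} extend it to every $H$.
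\end{proof}

We now identify the filter that clips the amplitudes. The convexity argument in
the next proof is the classical one for Chebyshev sets, due to Vlasov \cite{Vl}.

\begin{lemma}[Clipping is a convex projection]\label{lem:K}
Let $K$ be the set of signals whose amplitudes are all at most $1$. Then $K$ is
closed, convex and symmetric, it contains a ball around $0$, and
\[
  \Pi_Kf=\sum_i\min\{\alpha_i,1\}\,\phi_i .
\]
\end{lemma}
\begin{proof}
We have $K=\{f:S_\beta f=0\}$. So $K$ is closed and symmetric, and it contains a
ball around $0$. Let
\begin{equation}\label{eq:D}
  D(f)=\frac12\sum_i\big[(\alpha_i-1)^+\big]^2\norm{\phi_i}^2 .
\end{equation}
By Lemma \ref{lem:grad}, $\nabla D(f)=\sum_i(\alpha_i-1)^+\phi_i$, and hence
$\norm{\nabla D}^2=2D$. The function $\rho=\sqrt{2D}$ is continuous, vanishes
exactly on $K$, and has a gradient of norm one off $K$. Thus $\rho$ is
$1$-Lipschitz and $\rho\le\dist(\cdot,K)$.

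We use Ekeland's principle \cite{Ek} in the following form. If $\varphi$ is
continuous and bounded below on a closed set containing $f$, and $\kappa>0$,
then the set contains a point $g$ that minimizes
$\varphi+\kappa\norm{\cdot-g}$ on it and satisfies
$\varphi(g)+\kappa\norm{g-f}\le\varphi(f)$.

Apply this to $\rho$ on $\HH$ with $\kappa<1$. Since $\norm{\nabla\rho}=1$ off
$K$, the point $g$ lies in $K$, so $\kappa\dist(f,K)\le\rho(f)$. Hence
$\rho=\dist(\cdot,K)$.

Now let $f$ be the midpoint of $w,w'\in K$, and suppose that
$\delta=\rho(f)>0$. Apply the principle to $-\rho$ on the closed ball of radius
$L>\delta$ around $f$, with $\kappa=1-\delta/(2L)$. We get
$\rho(g)\ge\delta+\kappa\norm{g-f}$. In particular $g\notin K$, so $g$ cannot be
an interior point of the ball. Thus $\norm{g-f}=L$ and $\rho(g)\ge L+\delta/2$.
By the parallelogram law,
\[
  L^2+\tfrac14\norm{w-w'}^2
  =\tfrac12\big(\norm{g-w}^2+\norm{g-w'}^2\big)\ge(L+\delta/2)^2 ,
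\]
which fails for large $L$. So $K$ is convex. Finally,
$D=\frac12\dist(\cdot,K)^2$ gives $\Pi_Kf=f-\nabla D(f)$.
\end{proof}

\begin{lemma}[Partial sums are eigenfunctions]\label{lem:eig}
Let $J$ be the support function of $K$. For every $f$, each partial sum $v_k$ is
a normalized eigenfunction of both $R$ and $J$.
\end{lemma}
\begin{proof}
For $t$ in the $k$th window, $S_tf$ has exactly the modes $\phi_1,\dots,\phi_k$.
Let $g$ be a positive multiple of $S_tf$ whose amplitudes all exceed $1$, and
write $v=v_k$. By Lemma \ref{lem:K}, $\Pi_Kg=v$. Hence the points
$g_\theta=v+\theta(g-v)$, $0\le\theta\le1$, also project to $v$, and
$\nabla D(g_\theta)=\theta(g-v)$.

Choose $\Phi$ with $\Phi'(s)=s(1-s)^+$. The gradient $\nabla F_\Phi(g_\theta)$
involves only the modes of $g_\theta$ with amplitude below $1$. The gradient
$\nabla D(g_\theta)$ involves only those with amplitude above $1$. The two are
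orthogonal, so $F_\Phi(g_\theta)$ is constant. Since $\Phi=\frac16$ on
$[1,\infty)$,
\[
  F_\Phi(v)=F_\Phi(g)=\tfrac16\norm v^2 .
\]
The amplitudes of $v\in K$ are at most $1$, and
$\Phi(s)=s^2(\frac12-\frac s3)>\frac16s^2$ for $0<s<1$. By \eqref{eq:parseval},
$v$ must have a single mode, of amplitude $1$. That mode is $v$ itself, so
$v\in\partial R(v)$. Lemma \ref{lem:K} also gives $\Pi_K(2v)=v$. So $v$ is an
outer normal of $K$ at $v$, which means that $v\in\partial J(v)$.
\end{proof}

\subsection{The classification}

\begin{theorem}[Classification of exact flows]\label{thm:main}
Let $R$ be a $p$-energy with $1<p<2$, and assume \eqref{eq:ni}. The following
are equivalent.
\begin{enumerate}
\item Every $f\in\HH$ has a mode expansion.
\item Every $f\in\HH$ has a mode expansion with orthogonal modes, whose partial
sums $v_k$ are normalized eigenfunctions of $R$.
\item $R=R_J$ for a spectral $1$-energy $J$.
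\end{enumerate}
In that case $J$ is unique, it has the same modes and amplitudes as $R$, and
$J(f)=\sum_i\alpha_i\norm{\phi_i}^2$.
\end{theorem}
\begin{proof}
Statement 3 implies 1 by Theorem \ref{thm:construct}. Statement 1 implies 2 by
Theorem \ref{thm:orth} and Lemma \ref{lem:eig}, and the reverse is trivial.

Assume 1, and let $J$ be as in Lemma \ref{lem:eig}. Given $f$, put
$u(t)=\sum_i(\alpha_i-t)^+\phi_i$. For $\alpha_{k+1}<t<\alpha_k$ we can write
$u(t)=\sum_{l\le k}c_lv_l$ with $c_l\ge0$. Then
\[
  J(u(t))\le\sum_{l\le k}c_l\norm{v_l}^2=\inp{v_k}{u(t)}\le J(u(t)),
\]
so $-\dot u(t)=v_k\in\partial J(u(t))$. Also $u(t)\to f$ as $t\downarrow0$, so
$J$ has dense domain. By Lemma \ref{lem:K} it is a $1$-energy, and $u$ is its
flow from $f$. Thus $J$ is spectral and has the modes and amplitudes of $R$. By
Theorem \ref{thm:construct}, so does $R_J$. The last identity in
\eqref{eq:parseval} now gives $R=R_J$.

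Finally, any spectral $J$ with $R_J=R$ has the modes and amplitudes of $R$, by
Theorem \ref{thm:construct}. Eq.\ \eqref{eq:parseval} with $p=1$ then gives the
formula for $J$, and with it uniqueness.
\end{proof}

The classification is therefore the same at all admissible exponents. Changing
$p$ keeps the decomposition of every signal and changes only the law by which
the amplitudes decay.

\subsection{Spectrum and filtering}

The spectrum and filters of \cite{CALG} take the following form.

\begin{definition}[Spectrum and filtering]
The \emph{spectrum} $\sigma_f\in L^2(0,\infty)$ equals $\alpha_k$ on the
interval $[\norm{v_{k-1}}^2,\norm{v_k}^2)$, where $v_0=0$, and is zero
elsewhere. For $h:[0,\infty)\to\RR$ with $|h(s)|\le Cs$, the \emph{filtered
signal} is $f_h=\sum_ih(\alpha_i)\phi_i$.
\end{definition}

\begin{corollary}[Stability]\label{cor:stable}
Let $R=R_J$ with $J$ spectral, and let $h$ be $1$-Lipschitz with $h(0)=0$. For
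all $f,g\in\HH$,
\[
  \norm{\sigma_f-\sigma_g}_{L^2}\le\norm{f-g},\qquad
  \norm{f_h-g_h}\le\norm{f-g}.
\]
\end{corollary}
\begin{proof}
Normalized eigenfunctions $v,v'$ of $J$ lie in $K$, so
$\inp v{v'}\le\min\{\norm v^2,\norm{v'}^2\}$. The right side is the inner
product of the indicator functions of $[0,\norm v^2)$ and $[0,\norm{v'}^2)$. Let
$h_1,h_2$ be nondecreasing with $0\le h_j(s)\le s$. Summing by parts, first for
finitely many modes and then in the limit, we obtain the analogue of von
Neumann's trace inequality:
\[
  \inp{f_{h_1}}{g_{h_2}}\le\int_0^\infty h_1(\sigma_f)\,h_2(\sigma_g),
  \qquad\text{with equality if }f=g .
\]
The choice $h_1(s)=h_2(s)=s$ gives the first claim. For the second, take
$h_{1,2}(s)=\frac12(s\pm h(s))$. Then
\begin{align*}
  \norm{f-g}^2-\norm{f_h-g_h}^2&=4\inp{f_{h_1}-g_{h_1}}{f_{h_2}-g_{h_2}}\\
  &\ge4\int_0^\infty\big(h_1(\sigma_f)-h_1(\sigma_g)\big)
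  \big(h_2(\sigma_f)-h_2(\sigma_g)\big)\ge0 .\qedhere
\end{align*}
\end{proof}

\section{Results for specific functionals}\label{sec:results}

\subsection{Examples of exact flows}

If $J$ is the $\ell^1$ norm on $\ell^2$, then $R_J(u)=\frac1p\sum|u_i|^p$. If
$J$ is the nuclear norm, then $pR_J$ is the $p$th power of the Schatten norm,
and the mode expansion is the singular value decomposition.

Discrete one-dimensional total variation, on signals of mean zero, is spectral
\cite{BGMEC,BBCN}. Theorem \ref{thm:construct} turns it, for every $1<p<2$, into
a $p$-homogeneous smoothing flow for which \eqref{eq:orthons} is exact on all
signals. A single run of the total variation flow solves all of these flows.

\begin{remark}[Modes need not be eigenfunctions]
Let $J(x,y)=\max\{2|x|,|y|\}$. Away from the origin its subgradients of least
norm are $(\pm2,0)$, $(0,\pm1)$ and $\frac15(\pm2,\pm4)$. These are exactly its
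normalized eigenfunctions, so $J$ is spectral. Put $\phi_1=\frac15(2,4)$ and
$\phi_2=\frac15(8,-4)$. The signal $2\phi_1+\phi_2$ has the modes $\phi_1$ and
$\phi_2$, and no multiple of $\phi_2$ is an eigenfunction of $J$ or of $R_J$. So
the partial sums in Theorem \ref{thm:main} cannot be replaced by the modes.
\end{remark}

\subsection{The $p$-Laplacian}

Let $\mathcal D\subset\HH$ be a dense subspace and let
$L:\mathcal D\to L^p(X,\nu;\RR^d)$ be linear. Put
\begin{equation}\label{eq:plap}
  R(u)=\frac1p\int_X|Lu|^p\,d\nu\quad\text{on }\mathcal D,
  \qquad R=\infty\quad\text{elsewhere},
\end{equation}
and assume that $R$ is lower semicontinuous. Coercivity is not needed here. The
main cases are the gradient on a domain and the edge differences on a graph.

\begin{theorem}[Modes of the $p$-Laplacian do not overlap]\label{thm:plap}
Let $1<p<2$ be arbitrary and let $R$ be as in \eqref{eq:plap}. If $f$ has a mode
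expansion, then every mode is a normalized eigenfunction, and
$|L\phi_i|\,|L\phi_j|=0$ almost everywhere for $i\ne j$.
\end{theorem}
\begin{proof}
Let $\omega(z)=|z|^{p-2}z$. For $u\in\mathcal D$, the inclusion
$\zeta\in\partial R(u)$ means that $\inp\zeta w=\int\omega(Lu)\cdot Lw$ for all
$w\in\mathcal D$. The trajectory lies in $\mathcal D$ for $t>0$, so all modes
do.

Assume the claim for $\phi_1,\dots,\phi_{k-1}$, and put
$y=\sum_{i<k}a(r_i)\phi_i$. On the $k$th window, disjointness gives
$-\dot y\in\partial R(y)$, and the set $Z=\{Ly=0\}$ does not depend on $t$.
Write $s=a(r_k)$ and $\phi=\phi_k$. Subtracting the equations for $\psi=y+s\phi$
and for $y$, and dividing by $s^{p-1}$, we get
\begin{equation}\label{eq:diff}
  \inp\phi w=\int_X\big[\omega(Ly/s+L\phi)-\omega(Ly/s)\big]\cdot Lw\,d\nu
  \qquad(w\in\mathcal D).
\end{equation}
Take $w=\phi$. The left side and the integral over $Z$ do not depend on $t$, so
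neither does the integral over $X\setminus Z$. Its integrand lies between $0$
and $C|L\phi|^p$, because $\omega$ is monotone and $(p-1)$-H\"older. As
$t\uparrow T_k$ the integrand tends to zero pointwise, because
$|Ly/s|\to\infty$ and the derivative of $\omega$ vanishes at infinity. So this
integral is zero throughout the window. By strict monotonicity of $\omega$,
$L\phi=0$ almost everywhere off $Z$. Eq.\ \eqref{eq:diff} now says that
$\phi\in\partial R(\phi)$.
\end{proof}

\begin{corollary}[Graphs]
Let $R(u)=\frac1p\sum_jc_j|\inp{\ell_j}u|^p$, with $c_j>0$ and $1<p<2$, where
the $\ell_j$ are the edge differences of a finite connected simple graph with at
least three vertices. Almost every signal of mean zero has no mode expansion.
\end{corollary}
\begin{proof}
A signal with one mode is an eigenvector. The functional $R$ is analytic on each
component of $\{u:\inp{\ell_j}u\ne0\text{ for all }j\}$. If the eigenvectors had
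positive measure, then $\nabla R(u)$ would be parallel to $u$ on a whole
component, and $R$ would be a multiple of $\norm u^p$ there. This is impossible,
since the Hessian of $R$ is unbounded near each nonzero boundary point of the
component.

For a set $I$ of edges, let $V_I$ consist of the vectors in
$\operatorname{span}\{\ell_j:j\in I\}$ that are orthogonal to all other
$\ell_j$. By Theorem \ref{thm:plap}, a signal with several modes lies in
$V_I\oplus V_{I^c}$, where $I$ is the set of edges on which $\phi_1$ is not
constant. Both $I$ and $I^c$ are nonempty. If this orthogonal sum were the whole
space, then each $\ell_j$ with $j\in I$, being orthogonal to $V_{I^c}$, would
lie in $V_I$. Then no edge of $I$ would meet an edge of $I^c$, contradicting
connectedness. So these signals lie in finitely many proper subspaces.
\end{proof}

\subsection{The exceptional exponent $p=3/2$}

Here $\beta=2$ and $a(r)=\frac14(r^+)^2$. A trajectory has a finite mode
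expansion exactly when it is $C^1$ and piecewise quadratic, with finitely many
pieces. Motion under a piecewise constant force is of this kind, which suggests
the following construction. For a norm $J$ on $\RR^n$ put
\begin{equation}\label{eq:Q}
  Q_J(f)=\inf\Big\{\frac12\int_0^\infty
  \big(\norm{\dot\gamma}^2+J(\gamma)\big)\,dt\;:\;\gamma(0)=f\Big\}.
\end{equation}
This variational problem is the one that defines the square root of a monotone
operator in the work of Barbu \cite{Ba} and Brezis \cite{Br72}. We need to know
that the force switches only finitely often.

\begin{lemma}[Switching times do not accumulate]\label{lem:zeno}
Let $J_\Gamma$ be the support function of a convex polytope
$\Gamma\subset\RR^n$. If $z\in C^{1,1}([0,\varepsilon];\RR^n)$ and
$\ddot z\in\partial J_\Gamma(z)$ almost everywhere, then $\ddot z$ is constant
on some interval $(0,\varepsilon')$.
\end{lemma}
The proof is deferred to Appendix \ref{app:zeno}.

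\begin{theorem}[Exact flows at $p=3/2$]\label{thm:32}
For every polyhedral norm $J$ on $\RR^n$, the functional $Q_J$ is a
$3/2$-energy for which every signal has a finite mode expansion. Its modes need
not be orthogonal. Consequently, at $p=3/2$ the conclusions of Theorems
\ref{thm:orth} and \ref{thm:main} fail in every dimension greater than one.
\end{theorem}
\begin{proof}
The infimum in \eqref{eq:Q} is finite. It is attained by the direct method, and
the minimizer $\gamma$ is unique by strict convexity. The value $Q=Q_J$ is
convex, even, and positive off the origin. The substitution
$\gamma\mapsto c\gamma(t/\sqrt c)$ shows that it is $3/2$-homogeneous. The
Euler--Lagrange condition says that $\gamma\in C^{1,1}$ and
\begin{equation}\label{eq:EL}
  2\ddot\gamma\in\partial J(\gamma)\qquad\text{almost everywhere}.
\end{equation}
Conversely, by convexity, a $C^{1,1}$ solution of \eqref{eq:EL} that vanishes
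for large $t$ is a minimizer.

Next we check that $\gamma$ is the gradient flow of $Q$. Starting a competitor
with a short straight segment gives, for the directional derivative of $Q$,
\[
  Q'(x;w)+\tfrac12\norm w^2\ge-\tfrac12J(x)\qquad\text{for all }x,w .
\]
Tails of $\gamma$ are minimizers, so equality holds at
$(x,w)=(\gamma(t),\dot\gamma(t))$. Thus $\dot\gamma$ minimizes
$w\mapsto Q'(\gamma;w)+\frac12\norm w^2$, and so
$-\dot\gamma\in\partial Q(\gamma)$. In particular $\gamma$ vanishes after a
finite time.

Apply Lemma \ref{lem:zeno} with $\Gamma=\frac12\partial J(0)$ at each time,
forwards and backwards. By compactness, $\ddot\gamma$ is a step function with
finitely many steps. This is a finite mode expansion.

For the second claim, let $J(x,y)=\max\{|x|+|y|,\,3|y|\}$ and
\[
  \gamma(t)=a(1+\sqrt2-t)\,(1,0)+a(2-t)\,(0,1)+a(1-t)\,(-1,2).
\]
Write $\gamma=(x,y)$. On the three windows $2\ddot\gamma$ equals $(1,0)$,
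$(1,1)$ and $(0,3)$. On the first window $x>0=y$, and on the second $x>2y>0$. On
the third, with $r=1-t$, we have $x>0$ and $4(2y-x)=(4-2\sqrt2)r+6r^2>0$. So
\eqref{eq:EL} holds throughout, and $\gamma$ is a trajectory with three modes in
the plane. In a larger space, add $\norm\cdot^{3/2}$ on the orthogonal
complement of the plane.
\end{proof}

Theorem \ref{thm:32} applies, for instance, to anisotropic total variation on
the mean-zero signals of any finite connected graph, whether or not it is
spectral.

\section{Conclusion and future work}\label{sec:conclusion}

Under \eqref{eq:ni}, exactness of the model \eqref{eq:orthons} is a rigid
property. For one signal it forces orthogonality. For all signals it forces
$R=R_J$ with $J$ spectral, and conversely every such functional is exact. The
$p$-Laplacian is exact only on signals whose components do not interact.

Three matters are not settled here. The first is whether Theorem \ref{thm:main}
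holds for $p=2-1/k$ with $k\ge3$ when $\dim\HH\ge k$; at $k=2$ we have
counterexamples but no classification. The second is continuous spectrum, which
in infinite dimensions lies outside Definition \ref{def:modes}. The third is a
quantitative version, which would bound the error of \eqref{eq:orthons} for
functionals close to some $R_J$.

\bigskip
\noindent{\bf List of Symbols}
\begin{center}
\begin{tabular}{ll}
$R$, $S_t$ & a $p$-energy and its gradient flow\\
$\beta$, $a$ & the exponent $1/(2-p)$ and the decay profile\\
$\phi_i$, $\alpha_i$, $T_i$ & modes, amplitudes and extinction times\\
$r_i$, $v_k$ & $T_i-t$ and $\phi_1+\dots+\phi_k$\\
$J$, $K$, $M_s$ & a $1$-energy, the set $\partial J(0)$, and the Moreau envelope\\
$\Pi_K$ & the metric projection onto $K$\\
$R_J$, $Q_J$ & the functionals \eqref{eq:RJ} and \eqref{eq:Q}\\
$\sigma_f$, $f_h$ & the spectrum and the filtered signal
\end{tabular}
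\end{center}

\appendix
\section{Proof of Lemma \ref{lem:zeno}}\label{app:zeno}

The argument follows the blow-up scheme used for obstacle problems (cf.\
\cite{We}): nondegeneracy, a monotone quantity, and homogeneous limits.

\begin{proof}
We use induction on $\dim\Gamma$, the case of a point being trivial. The
component of $\ddot z$ orthogonal to the affine hull of $\Gamma$ is constant.
The parallel component of $z$ solves the same inclusion for the projection of
$\Gamma$. So we may assume that $\Gamma$ has full dimension.

Suppose that $z(t)/\norm{z(t)}$ has a limit $x$ as $t\downarrow0$. Since
$\Gamma$ is a polytope, for small $t$ the face $\partial J_\Gamma(z(t))$ lies in
the proper face $\Gamma'=\partial J_\Gamma(x)$. Then
$\ddot z\in\partial J_{\Gamma'}(z)$ near $0$, and the induction hypothesis
applies. The limit exists if $z(0)\ne0$ or $\dot z(0)\ne0$. So assume that
$z(0)=\dot z(0)=0$ and that $z$ does not vanish identically near $0$. It
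suffices to show that the limit still exists.

\emph{Nondegeneracy.}
The chain rule gives $\frac12\norm{\dot z}^2=J_\Gamma(z)=\inp{z}{\ddot z}$.
Hence $q=\norm z^2$ satisfies
\[
  \ddot q=3\norm{\dot z}^2=6J_\Gamma(z).
\]
So $\dot q\ge0$, and $q>0$ for $t>0$. The point
$z(t)=\int_0^t(t-s)\ddot z(s)\,ds$ lies in the cone generated by $\Gamma$. This
cone is closed, and $J_\Gamma$ is positive at each of its nonzero points. Hence
$J_\Gamma(z)\ge c\norm z$ for some $c>0$. Multiplying $\ddot q\ge6c\sqrt q$ by
$\dot q$ and integrating gives $\dot q^2\ge8c\,q^{3/2}$. Therefore
$q^{1/4}\ge c't$ for some $c'>0$.

\emph{Monotonicity.}
From $\ddot q=3\norm{\dot z}^2$ we get
\begin{equation}\label{eq:mono}
  \frac{d^2}{dt^2}\,q^{1/4}
  =\tfrac34\,q^{-7/4}\big(\norm z^2\norm{\dot z}^2-\inp z{\dot z}^2\big)\ge0 .
\end{equation}
So $q^{1/4}/t$ decreases to a limit $\kappa\ge c'$ as $t\downarrow0$.

\emph{Blow-up.}
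The curves $\delta^{-2}z(\delta t)$, $0\le t\le1$, have second derivatives in
$\Gamma$. Every sequence $\delta\to0$ has a subsequence along which they
converge in $C^1$, with weak* convergence of the second derivatives. The limit
$z_0$ satisfies $\ddot z_0\in\Gamma$ and
$\inp{\ddot z_0}{z_0}=J_\Gamma(z_0)$. So it solves the inclusion with zero
initial data, and $\norm{z_0(t)}^{1/2}=\kappa t$. By \eqref{eq:mono} applied to
$z_0$, its direction is constant. Thus $z_0=\frac12t^2w$ with
$0\ne w\in\partial J_\Gamma(w)$.

Such a $w$ is the point of least norm of a face of $\Gamma$, so there are
finitely many of them. The set of limit points of the bounded continuous curve
$2z(t)/t^2$ as $t\downarrow0$ is therefore finite and connected. It is a single
nonzero point, and so $z/\norm z$ converges.
\end{proof}

\end{document}
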